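\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}\hspace{1mm}}

\title{Geometric attractors: a compressibility measure and\\ tight space-error trade-offs for learned indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned index stores an approximation of the function that maps keys to their ranks. In their work on the PGM-index, Ferragina and Vinciguerra compressed this approximation by exploiting repeated slopes, and they conjectured that compressibility in this geometric setting is governed by some analogue of entropy. The repetitiveness measures of lossless compression cannot play this role, because noise far below the error tolerance destroys exact repetitions.

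We introduce the measure $\gamma_\eps$, the size of the smallest set of positions such that every piece of the rank function has an $\eps$-approximate copy through one of them. We then determine, up to a logarithmic factor, how much space it guarantees. For all constants $C\ge0$ and $\eps\ge 1$, indexing $n$ keys with $\gamma_\eps\le\gamma$ within error $C\eps$ takes $\widetilde\Theta\big(\gamma\,(n/\gamma)^{1/(\lfloor C\rfloor+1)}\big)$ bits in the worst case. The upper bound is attained by a generalisation of the PGM-index with logarithmic query time, and the lower bound holds for every possible encoding. Thus approximate repetitions, unlike exact ones, yield space $\gamma\operatorname{polylog}n$ only if the error grows by a factor $\Theta(\log n/\log\log n)$.

The average error obeys a different law, in which the exponent is $\Theta(1/C^2)$. We prove matching bounds for it as a function of the entropy of the queries, and one randomised index attains them for all query distributions at once. Finally, we give a polynomial-time construction that competes with the best possible combination of an approximation and a dictionary compressor. On every dataset it loses only a polylogarithmic factor in space, and nothing in error, at all but a small fraction of the error scales.
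\end{abstract}

\section{Introduction}\label{sec:intro}

Large collections of keys are rarely arbitrary. The timestamps of a web server or of a sensor follow trends, and they also repeat themselves, one working day resembling the next. These repetitions are almost never exact. An index, however, does not need them to be exact, since its job is only to bring a search close to the right place. It is then natural to ask how much space an index can save thanks to \emph{approximate} repetitions.

We study this question for the problem at the core of learned indexing. Let $A$ be a sorted array of $n\ge2$ distinct integers from $[0,u)$, and let $\rank(x)$ be the number of keys smaller than $x$, for $x=0,\dots,u$. An \emph{index with error $E$} is a data structure that, given $x$ and without reading $A$, returns a value within $E$ of $\rank(x)$. A binary search over $O(E+1)$ cells of $A$ then gives the exact rank, and with it membership, predecessor and range queries. Words have $\Theta(\log u)$ bits, logarithms are in base two, and error parameters are at most $n$.

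\myparagraph{Background and related work}
Kraska et al.~\cite{Kraska} proposed to view an index as a model of $\rank$. The PGM-index of Ferragina and Vinciguerra~\cite{PGM} uses a piecewise linear approximation (PLA-model) with the minimum number $m$ of segments for the given error, computed as in~\cite{ORourke}. The same paper observes that the segments are themselves repetitive, and it shrinks the index by letting them share slopes. Since this works on some datasets and fails on others, its authors conjecture that the geometric setting has a measure of compressibility of its own, comparable to Shannon's entropy.

Later analyses measure the data in other ways. Ferragina, Lillo and Vinciguerra~\cite{FLV} bound $m$ for keys with independent gaps. Ferragina and Lari~\cite{Lari} count the PLA-models with $m$ segments and give succinct encodings for them, so their bounds are at least linear in $m$. Lower bounds are known for worst-case key sets~\cite{BenBasat,Zeighami} and for specific classes of piecewise models~\cite{Croquevielle}. None of these results accounts for repetitions.

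In lossless compression, on the other hand, repetitiveness is well understood. Kempa and Prezza~\cite{KP} defined a \emph{string attractor} as a set of positions such that every substring has an occurrence containing one of them. They showed that the size $\gamma$ of the smallest attractor bounds from below, up to constant factors, the size of LZ77 parsings, grammars, macro schemes and the run-length Burrows--Wheeler transform. Conversely, $O(\gamma\log u)$ words suffice to access a string of length $u$ and to compute its prefix sums~\cite{KP,Prezza}, by means of structures akin to block trees~\cite{BlockTrees}. A similar theory holds for substring complexity~\cite{KNP}. Ferragina, Manzini and Vinciguerra~\cite{FMV} combined these tools with segments, but their dictionaries are lossless and their copies are exact. Approximate copies appear in lossy versions of Lempel--Ziv coding~\cite{LS}, which have been analysed for stochastic sources and average per-symbol distortion. We are not aware of a counterpart of the theory of attractors for error-bounded approximation.

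\myparagraph{Our contribution}
We develop such a theory, and we find that it departs sharply from the lossless one. Table~\ref{tab:bounds} collects the bounds.
\begin{enumerate}
\item We define \emph{geometric attractors} and their minimum size $\gamma_\eps$, as one precise reading of the informal conjecture of~\cite{PGM}. The measure is stable under noise. Moreover, $\gamma_{2\eps}$ bounds from below the size of every $\eps$-approximate PLA-model and, up to constants, that of every $\eps$-approximation of $\rank$ stored with one of the compressors above (Section~\ref{ssec:attractors}).

\item We find the exact exponent of the trade-off between space and error. With $K$ levels, the \emph{Geometric Attractor index} (GA-index) has error just above $(K-1)\eps$ and size about $\gamma_\eps(n/(\eps\gamma_\eps))^{1/K}$ (Theorem~\ref{thm:upper}). Its layout is adapted from~\cite{KP,Prezza}, where each level costs only time. Here each level also costs $\eps$ in error, and our main result is that this loss is inherent: \emph{no encoding whatsoever} has a smaller exponent and error below $K\eps$ (Theorem~\ref{thm:lower}). For instance, there are key sets with $\gamma_1\le42$ for which error $9$ requires $\Omega(n^{1/10})$ bits, whereas $\gamma_0\le42$ gives error zero in $O(\log n)$ words.

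\item We settle the trade-off for the average error. In essentially the same space, a randomised GA-index has mean error $O(\eps\min\{K,\sqrt{K(1+D)}\})$ under every query distribution whose entropy is $D$ bits below the maximum. It does not need to know the distribution, and no index that knows it can do better in the worst case (Theorems~\ref{thm:random} and~\ref{thm:avglower}).

\item We show how to build a GA-index in polynomial time, and we deduce a guarantee for every single dataset. Over the errors $1,2,4,\dots$, the geometric mean of the ratio between its size and that of the best compressed approximation \emph{with the same error} is $O(\log^3n)$ (Theorem~\ref{thm:multi}).
\end{enumerate}

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Data structure & Error & Space\\
\midrule
Sampling of the keys & $\eps$ & $O(N)$ words\\
PGM-index~\cite{PGM} & $\eps$ & $O(m)$ words\\
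Exact attractors~\cite{KP,Prezza} & $0$ & $O(\gamma_0\log u)$ words\\
\midrule
GA-index over a PLA-model & $(2K-1)\eps$ & $O(K\gamma\,(m/\gamma)^{1/K})$ words\\
GA-index & $(K-\frac12)\eps$ & $O(K\gamma\,(N/\gamma)^{1/K})$ words\\
Any index & less than $K\eps$ & $\Omega(K^{-1}\gamma\,(N/\gamma)^{1/K})$ bits\\
\midrule
Randomised GA-index & mean $O(\sqrt K\eps)$ & $O(K\gamma\,((N/\gamma)^{1/K}+\log u))$ words\\
Any index & mean less than $c\sqrt K\eps$ & $\Omega(K^{-1}\gamma\,(N/\gamma)^{1/K})$ bits\\
\bottomrule
\end{tabular}
\caption{Here $\gamma=\gamma_\eps$, $N\approx n/\eps$, $K\ge1$ is an integer and $c>0$ is an absolute constant. The fourth row assumes $m\ge\gamma$. The last two rows are stated for uniform queries and $u=O(n)$.}
\label{tab:bounds}
\end{table}

\section{The GA-index}\label{sec:index}

The GA-index has two ingredients. The first is a small set of positions around which all the shapes of the rank function can be found, up to an error $\eps$. The second is a recursion that moves a query into smaller and smaller neighbourhoods of these positions, until one constant or one segment can answer it.

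\subsection{Geometric attractors}\label{ssec:attractors}

A \emph{window} is a nonempty interval of integers contained in $[0,u]$. Two windows are considered alike when the graphs above them nearly coincide after a translation of the plane.

\begin{definition}
Let $f\colon\{0,\dots,u\}\to\mathbb R$ and $\eps\ge0$. A window $I+d$ is an \emph{$\eps$-copy} of the window $I$ if, for some offset $c\in\mathbb R$,
\[
|f(x)-f(x+d)-c|\le\eps\qquad\text{for all }x\in I .
\]
A set of positions $\Gamma$ is an \emph{$\eps$-attractor} of $f$ if every window has an $\eps$-copy that contains a position of $\Gamma$. We denote by $\gamma_\eps(f)$ the minimum size of an $\eps$-attractor, and we write $\gamma_\eps$ for $\gamma_\eps(\rank)$.
\end{definition}

When $f=\rank$ and $\eps$ is an integer, the offset can be taken to be the integer $\max_{x\in I}(f(x)-f(x+d))-\eps$. Clearly $\gamma_\eps$ does not increase with $\eps$. The next lemma gives the stability that exact measures lack, and it relates $\gamma_\eps$ to known representations.

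\begin{lemma}\label{lem:basic}
Let $f,f'\colon\{0,\dots,u\}\to\mathbb R$.
\begin{enumerate}
\item[(i)] If $|f-f'|\le\eta$ everywhere, then $\gamma_{\eps+2\eta}(f')\le\gamma_\eps(f)$.
\item[(ii)] If $f$ consists of $m$ segments, then $\gamma_0(f)\le m$.
\item[(iii)] If the string of increments $f(x+1)-f(x)$ has a string attractor of size $s$, then $\gamma_0(f)\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the triangle inequality turns an $\eps$-copy for $f$ into an $(\eps+2\eta)$-copy for $f'$. For (ii), take the first position of each segment. A window that contains none of them lies within one segment, and sliding it to the start of that segment gives a $0$-copy. For (iii), two windows with the same increments are $0$-copies of each other.
\end{proof}

This suggests a benchmark for all the methods that first approximate $\rank$ and then compress the result:
\[
\opt_E=\min\{\gamma_0(f) : |f(x)-\rank(x)|\le E\text{ for all }x\}.
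\]
By Lemma~\ref{lem:basic}, every PLA-model with error $E$ has at least $\opt_E$ segments. By the same lemma and~\cite{KP}, every LZ77 parsing, grammar or macro scheme for the increments of any $E$-approximation has size $\Omega(\opt_E)$, however cleverly that approximation is chosen. Furthermore, for integer $\eps\ge0$,
\begin{equation}\label{eq:basic}
\gamma_{2E}\le\opt_E
\qquad\text{and}\qquad
\gamma_\eps\le N:=\Big\lceil\frac{n+1}{\eps+1}\Big\rceil ,
\end{equation}
where the second inequality holds because a step function with $N$ steps is within $\eps/2$ of $\rank$.

As an example, fix an integer $E\ge1$, let $w=8E$, and let the keys arrive in bursts. The $i$th burst consists of $2wi,\dots,2wi+w-2$ and of one last key $2wi+w-1+b_i$, where $b_i$ is a random bit. A lossless representation needs $n/w$ bits. A PLA-model with error $E$ needs $n/w$ segments, because the ranks of $2wi$, $2wi+w$ and $2wi+2w$ have a second difference of magnitude $w-2b_i>4E$. Yet $\rank$ is within $1$ of the function obtained by setting all $b_i=0$, for which $\{0,w,2w\}$ is a $0$-attractor. Hence $\gamma_2\le3$, and for $E\ge2\lceil\log(n+1)\rceil$ the index described next attains error $E$ in $O(\log n)$ words.

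\subsection{Indexing with approximate copies}\label{ssec:levels}

Let $\Gamma$ be an $\eps$-attractor of size $\gamma=\gamma_\eps$. The GA-index has $K$ levels, each one a list of windows that we call \emph{blocks}. The blocks of level $1$ partition $[0,u]$. Level $k+1$ is derived from level $k$ as follows.

For every block $I$ of level $k$, we choose an $\eps$-copy $I+d_I$, with integer offset $c_I$, that contains some $p_I\in\Gamma$. The union of the copies with $p_I=p$ is a window $U_p$, since all of them contain $p$. We split $U_p$ into two \emph{halves}, the positions up to $p$ and those after $p$. Each half lies inside a single copy, namely the one that reaches farthest in that direction. We cut the halves into smaller windows, and these are the blocks of level $k+1$. The block $I$ stores $d_I$, $c_I$ and a pointer to the sorted list of the blocks of $U_{p_I}$. A block of level $K$ stores instead a constant or a segment that approximates $\rank$ on it.

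A query for $x$ first finds by binary search the block $I$ of level $1$ that contains $x$. It adds $c_I$ to a running sum, replaces $x$ with $x+d_I$, and searches for the new $x$ among the blocks of $U_{p_I}$. After $K-1$ such steps, it adds the value of the model found at level $K$ and returns the sum. The error is at most $(K-1)\eps$ plus the error of that model.

It remains to choose where to cut. Cutting by rank gives the first bound below. Cutting by number of segments gives the second one, which for $K=1$ is the bound of the PGM-index.

\begin{theorem}\label{thm:upper}
Let $K\ge1$ and $\eps,\eta\ge0$ be integers, let $\gamma=\gamma_\eps$, and let $N$ be as in~\eqref{eq:basic}.
\begin{enumerate}
\item[(a)] There is an index with error $(K-1)\eps+\eta$ that takes $O\big((K+\frac{\eps}{\eta+1})\,\gamma\,(N/\gamma)^{1/K}\big)$ words.
\item[(b)] Suppose that $\rank$ has a PLA-model with error $\eta$ and $m$ segments of $O(1)$ words each, where $\gamma\le m\le n+1$. Then there is an index with error $2(K-1)\eps+\eta$ that takes $O\big(K\gamma\,(m/\gamma)^{1/K}\big)$ words.
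\end{enumerate}
Both answer a query in $O(K+\log n)$ time.
\end{theorem}
\begin{proof}
(a) Let $\tau=\lceil(N/\gamma)^{1/K}\rceil\le2(N/\gamma)^{1/K}$. Put $H_k=(\eps+1)\tau^{K-k}$ for $k<K$, and $H_K=2\eta+1$. We cut greedily, so that $\rank$ takes at most $H_k$ consecutive values on each block of level $k$. At level $K$, the middle value is then a constant with error at most $\eta$.

Level $1$ has $\lceil(n+1)/H_1\rceil$ blocks. This is within the claimed bound if $K=1$, and it is at most $\gamma\tau$ otherwise. On an $\eps$-copy of a block of level $k$, the function $\rank$ takes at most $H_k+2\eps$ values. Each of the at most $2\gamma$ halves is therefore cut into at most $\lceil(H_k+2\eps)/H_{k+1}\rceil$ blocks. This number is at most $\tau+2$ when $k+1<K$, and it is $O(\tau(1+\frac{\eps}{\eta+1}))$ when $k+1=K$. Summing over the levels gives the space. The binary searches take $O(\log\gamma+K\log(\tau+2)+\log(\eps+2))=O(K+\log n)$ time.

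(b) Let $\tau=\lceil(m/\gamma)^{1/K}\rceil$. We maintain the invariant that, on every block of level $k$, the function $\rank$ has a PLA-model with at most $\tau^{K-k}$ segments and error $\eta+(k-1)\eps$. At level $1$, we group the $m$ given segments into at most $\gamma\tau$ blocks. Translating the model of a block of level $k$ onto its copy increases the error by at most $\eps$. So each half has a model with at most $\tau^{K-k}$ segments and error $\eta+k\eps$, and we cut it into at most $\tau$ blocks that satisfy the invariant. Every level has at most $2\gamma\tau$ blocks, and each block of level $K$ has one segment with error $\eta+(K-1)\eps$. The time is bounded as before.
\end{proof}

The proof of (b) does not use monotonicity, so it applies equally to the error-bounded compression of an integer time series.

\section{The Optimality of the GA-index}\label{sec:lower}

The accumulation of errors in Theorem~\ref{thm:upper} may look like a weakness of the design. After all, the definition of attractor promises that every window is only \emph{one} copy away from $\Gamma$. One might hope to denoise the neighbourhoods of $\Gamma$, or to correct the errors along the way, as lossy coders do when they predict from reconstructed data. We now show that nothing of this kind can work.

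In our lower bounds, an index of $S$ bits is any map from key sets to $\{0,1\}^S$, together with any decoder that computes an estimate from those bits and the query. The decoder may depend on all the parameters, and its running time is unrestricted. The idea is to hide a perturbation of height $\eps$ at each of $K$ scales. Any single window needs to disregard only one of these perturbations in order to have a copy through $\Gamma$, whereas a query is exposed to their sum.

\subsection{The hard key sets}

We describe a key set by its characteristic bit string, so that $\rank(x)$ counts the ones among the first $x$ bits. Positions are thus the boundaries between bits. Fix positive integers $\eps,K,\tau,g$, and define three \emph{connectors} of length $2\eps$:
\[
C_{+1}=1^{2\eps},\qquad C_0=(01)^{\eps},\qquad C_{-1}=0^{2\eps}.
\]
For a string $B$ and $s\in\{-1,0,+1\}$, the \emph{slot with lift $s$} is $\langle B\rangle_s=C_s\,B\,C_{-s}$. Its length and its number of ones do not depend on $s$. The prefix sums of $\langle B\rangle_s$ exceed those of $\langle B\rangle_0$ by exactly $s\eps$ throughout $B$, and the two differ by at most $\eps$ within the connectors.

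Given signs $h(j,a)\in\{-1,+1\}$ for $1\le j\le K$ and $1\le a\le\tau$, let $B_0=C_0$ and
\[
B_j=\prod_{a=1}^{\tau}\langle B_{j-1}\rangle_{h(j,a)}\,\langle B_{j-1}\rangle_{-h(j,a)},
\qquad
R_j=\big(\langle B_{j-1}\rangle_0\big)^{2\tau},
\]
where products denote concatenation. So $B_j$ is made of $\tau$ pairs of slots with opposite lifts, and $R_j$ is the periodic string obtained by cancelling only the outermost lifts. We call $R_1R_2\cdots R_KB_K$ a \emph{chunk}. The key set $A_h$ is the concatenation of $g$ chunks, the $i$th of which is built from its own signs $h(i,j,a)$.

The lengths $\ell_j=|B_j|$ satisfy $\ell_0=2\eps$ and $\ell_j=|R_j|=2\tau(\ell_{j-1}+4\eps)$. Hence $\ell_K\le10\eps(2\tau)^K$, and a chunk has length at most $3\ell_K$. Half of the bits of every slot are ones. Therefore $A_h$ has $u/2$ keys, where $u$ does not depend on $h$ and
\begin{equation}\label{eq:length}
u\le30\,\eps g\,(2\tau)^K .
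\end{equation}

\begin{lemma}\label{lem:attractor}
For every $h$, the key set $A_h$ has $\gamma_\eps\le(4K+2)g$.
\end{lemma}
\begin{proof}
In each chunk, put in $\Gamma$ the four positions that delimit the three parts of the first period $C_0B_{j-1}C_0$ of each $R_j$. Add the start of the factor $B_K$ and the position following the start of $R_1$. A window that contains the start of one of the factors $R_1,\dots,R_K,B_K$ of some chunk is its own copy. Any other window lies within one factor.

A window within an occurrence of $C_0$ has a $0$-copy that begins at one of the first two positions of $R_1$, and both are in $\Gamma$. This handles $B_0$. We now show, by induction on $j\ge1$, that every window $I$ within $R_j$ or within an occurrence of $B_j$ has an $\eps$-copy meeting $\Gamma$.

If $I$ lies within the string $B_{j-1}$ of one of the $2\tau$ slots, the inductive hypothesis applies directly. Otherwise, move $I$ to the same relative place in $R_j$. This gives an $\eps$-copy, because the prefix sums of $B_j$ and $R_j$ differ by at most $\eps$. Next, slide it to the left by whole periods until it starts in the first period, which adds no error. The resulting window does not lie within the string $B_{j-1}$ of that period. So either it contains one of the four delimiters, or it lies within a connector $C_0$ and has a further $0$-copy meeting $\Gamma$. At most one of these moves is inexact.
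\end{proof}

\subsection{What a small index can know}

Let $W\subseteq\{-1,+1\}^K$ be nonempty. We draw a query $X$ for $A_h$ as follows. Choose independently and uniformly a chunk $i$, a vector $a\in\{1,\dots,\tau\}^K$, a vector $\sigma\in W$ and an offset $o\in\{0,\dots,2\eps-1\}$. Start from the factor $B_K$ of chunk $i$. For $j=K,\dots,1$, enter the string $B_{j-1}$ in the slot of the $a_j$th pair whose lift is $\sigma_j$. Let $X$ be the position at offset $o$ in the occurrence of $B_0$ so reached, and call $\mu_h$ its distribution.

The bits before $X$ consist of complete slots, of the opening connectors of the $K$ enclosing slots, and of a prefix of $B_0$. Consequently,
\begin{equation}\label{eq:rank}
\rank(X)=\lfloor X/2\rfloor+\eps\,(\sigma_1+\dots+\sigma_K).
\end{equation}
The position $X$ reveals whether the first or the second slot of each pair was entered, but this is $\sigma$ masked by $K$ of the signs $h$. An index cannot know in advance which signs it will need.

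\begin{lemma}\label{lem:information}
Let $h$ be uniformly random, and let $M\in\{0,1\}^S$ be any function of $h$. Then the mutual information $\mathrm I(\sigma;M,X)$ is at most $S/(g\tau)$.
\end{lemma}
\begin{proof}
Let $Y=(h(i,j,a_j))_{j\le K}$ and $\omega=(\sigma_jY_j)_{j\le K}$. The first slot of the pair is entered at step $j$ exactly when $\omega_j=+1$. Since all lengths are independent of $h$, the query $X$ is a function of $(i,a,\omega,o)$.

Fix $a$, and consider its $\tau$ cyclic shifts $a+(t,\dots,t)$ modulo $\tau$ together with the $g$ values of $i$. The corresponding $g\tau$ vectors $Y$ partition the $gK\tau$ signs. By subadditivity, their entropies given $M$ add up to at least $\mathrm H(h\mid M)\ge gK\tau-S$. Averaging over $a$ gives $\mathrm H(Y\mid M,i,a)\ge K-S/(g\tau)$.

The offset $o$ is independent of all the other variables, and $\sigma$ is independent of $(h,i,a)$. Given $\sigma$, the vectors $\omega$ and $Y$ determine each other. Hence
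\[
\mathrm I(\sigma;M,X)\le\mathrm I(\sigma;\omega\mid M,i,a)
=\mathrm H(\omega\mid M,i,a)-\mathrm H(Y\mid M,i,a)\le\frac S{g\tau}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K,\eps\ge1$, $\gamma\ge6K$ and $n\ge15\cdot2^K\eps\gamma$ be integers. There is a family of key sets, each having $\gamma_\eps\le\gamma$ and $u/2\le n$ keys, on which every index with error smaller than $K\eps$ needs at least
\[
S_0=\frac{\gamma}{720K}\Big(\frac n{\eps\gamma}\Big)^{1/K}\ \text{bits}.
\]
\end{theorem}
\begin{proof}
Take the sets $A_h$ with $g=\lfloor\gamma/(6K)\rfloor$ and $\tau=\lfloor\frac12(n/(15\eps\gamma))^{1/K}\rfloor$. Both are at least $1$, so $g\ge\gamma/(12K)$ and $\tau\ge\frac1{60}(n/(\eps\gamma))^{1/K}$, and thus $g\tau\ge S_0$. Lemma~\ref{lem:attractor} gives $\gamma_\eps\le\gamma$, and~\eqref{eq:length} gives $u/2\le n$.

Let $W$ consist of the two constant vectors. By~\eqref{eq:rank}, $\rank(X)=\lfloor X/2\rfloor\pm K\eps$, so an estimate with error smaller than $K\eps$ determines $\sigma$. If $M$ is the index, then $\mathrm I(\sigma;M,X)=1$, and Lemma~\ref{lem:information} yields $S\ge g\tau$.
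\end{proof}

The two theorems fit together: the optimal exponent is a staircase, which drops exactly at the integer multiples of $\eps$.

\begin{corollary}\label{cor:staircase}
Fix a real $C\ge0$ and let $K=\lfloor C\rfloor+1$. If $C$ is an integer, assume also that $\eps=O(1)$. For $n,\eps,\gamma$ as in Theorem~\ref{thm:lower}, the worst-case number of bits needed to index at most $n$ keys with $\gamma_\eps\le\gamma$ within error $C\eps$ is
\[
\Omega\Big(\gamma\,\big(\tfrac n{\eps\gamma}\big)^{\frac1{\lfloor C\rfloor+1}}\Big)
\qquad\text{and}\qquad
O\Big(\gamma\,\big(\tfrac n{\eps\gamma}\big)^{\frac1{\lfloor C\rfloor+1}}\log u\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} applies because $C<K$. In Theorem~\ref{thm:upper}(a), take $\eta=\lfloor(C-\lfloor C\rfloor)\eps\rfloor$, so that $\eps/(\eta+1)=O(1)$, and note that the bound is nondecreasing in $\gamma$.
\end{proof}

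Both theorems also allow $K$ to grow. Suppose that $u=n^{O(1)}$, $\gamma\ge6\log n$ and $\eps\gamma\le n^{1-\Omega(1)}$. Then $(n/(\eps\gamma))^{1/K}$ is polylogarithmic if and only if $K=\Omega(\log n/\log\log n)$. So $\gamma\operatorname{polylog}n$ bits suffice for error $O(\eps\log n/\log\log n)$, and they do not suffice for any asymptotically smaller error.

This phenomenon does not depend on our choice of attractors among the measures of repetitiveness. In $A_h$, every window with $k$ positions has an $\eps$-copy among at most $k\gamma_\eps$ fixed windows, so the approximate version of substring complexity is small as well. The same is true of an LZ77 parsing whose phrases may be $\eps$-copies of earlier windows: each chunk has $O(K)$ phrases, because $R_j$ is periodic and $B_j$ is an $\eps$-copy of $R_j$.

\section{The Randomised GA-index}\label{sec:random}

If the final search in $A$ is an exponential search, its cost depends on the error of the query at hand rather than on the maximum error. In the sets $A_h$, the $K$ lifts seen by a typical query largely cancel out. We now show that such a cancellation can be forced on \emph{every} key set. For a distribution $\mu$ on the queries, let
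\[
D(\mu)=\log(u+1)-\mathrm H(\mu)
\]
be its \emph{entropy deficit}. It is zero for uniform queries, and it is $\log((u+1)/n)$ for queries that are uniform over the keys.

The obstacle is that the neighbourhood of an attractor may be a biased representative of the blocks that point to it, and the biases of different levels may add up. We remove the bias by using that neighbourhood only to align the blocks with each other. The representative is then drawn at random among the aligned blocks. We draw it by random priorities, as in min-wise sampling~\cite{Broder}, so that adjacent positions usually get the same one.

Let $\eps\ge1$, $\gamma=\gamma_\eps$ and $\tau=\lceil((u+1)/(\eps\gamma))^{1/K}\rceil$. For $k=1,\dots,K$, cut the whole of $[0,u]$ into \emph{$k$-blocks} of $\eps\tau^{K-k}$ positions, the last one being possibly shorter. For $k<K$, choose $(p_I,d_I,c_I)$ for each $k$-block $I$ as in Section~\ref{ssec:levels}, and define for $x\in I$
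\[
\pi_k(x)=(p_I,\,x+d_I),\qquad
\rho_k(x)=\rank(x)-\rank(x+d_I)-c_I\in[-\eps,\eps].
\]
Order the $k$-blocks uniformly at random, independently for each $k$. The \emph{winner} of a pair $(p,y)$ in the image of $\pi_k$ is the first block $J$ in this order such that $p_J=p$ and $y\in J+d_J$.

A query $x_0$ is answered in $K-1$ steps. At step $k$, we find the $k$-block $I$ containing $x_{k-1}$ and the winner $J$ of $(p,y)=\pi_k(x_{k-1})$. We set $x_k=y-d_J$ and add $c_I-c_J$ to a running sum. At the end, we add the stored rank of the first position of the $K$-block containing $x_{K-1}$. Since
\[
\rank(x_{k-1})-\rank(x_k)=c_I-c_J+\rho_k(x_{k-1})-\rho_k(x_k),
\]
the error of the answer is at most $\eps+|\Delta(x_0)|$, where
\[
\Delta(x_0)=\sum_{k=1}^{K-1}\big(\rho_k(x_{k-1})-\rho_k(x_k)\big).
\]
We store the winners by maximal runs of values of $y$, and we store only those blocks that some query can reach.

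\begin{lemma}\label{lem:size}
The expected size of this index is $O(K\gamma(\tau+\log u))$ words.
\end{lemma}
\begin{proof}
There are at most $\gamma\tau$ blocks at level $1$. Fix $k<K$ and $p\in\Gamma$, and list the $k$-blocks with $p_J=p$ by decreasing right end of their copies. All these copies contain $p$, so for $y\ge p$ the blocks competing for $(p,y)$ form a prefix of the list, which shrinks as $y$ grows. Each run thus corresponds to a distinct prefix minimum of a random permutation, and there are at most $1+\ln(u+1)$ of these in expectation. The same holds for $y<p$.

The runs of $p$ have total length at most $2\eps\tau^{K-k}$. Each of them is sent by $y\mapsto y-d_J$ to a window of the same length. Altogether, these windows meet an expected number $2\tau+O(\log u)$ of $(k+1)$-blocks. Summing over $p$ and $k$ proves the claim.
\end{proof}

To bound $\Delta$, we split it into a martingale that runs forwards and one that runs backwards. This device is due to Lyons and Zheng~\cite{LZ}, and it was used for finite Markov chains in~\cite{NPSS}.

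\begin{lemma}\label{lem:martingale}
If $x_0$ is uniform and independent of the random orders, then $\Ex\exp\big(\Delta(x_0)^2/(16K\eps^2)\big)\le\sqrt2$.
\end{lemma}
\begin{proof}
Let $F_k(x)=\pi_k^{-1}(\pi_k(x))$. The set $F_k(x)$ contains exactly one position from each block competing for $\pi_k(x)$, and the order of level $k$ is independent of $x_0,\dots,x_{k-1}$. Hence, given these positions, $x_k$ is uniform in $F_k(x_{k-1})$. The probability of a sequence $(x_0,\dots,x_{K-1})$ is therefore
\[
\frac1{u+1}\prod_{k=1}^{K-1}\frac{[\pi_k(x_{k-1})=\pi_k(x_k)]}{|F_k(x_k)|}.
\]
Each factor of the product is a symmetric stochastic matrix in $(x_{k-1},x_k)$. Summing out $x_0,\dots,x_{k-2}$ shows that, given $x_k,\dots,x_{K-1}$, the position $x_{k-1}$ is uniform in $F_k(x_k)$.

Let $\tilde\rho_k(x)$ be $\rho_k(x)$ minus the average of $\rho_k$ over $F_k(x)$. Since $F_k(x_{k-1})=F_k(x_k)$, we have $\Delta=Z'-Z''$ with
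\[
Z'=\sum_{k}\tilde\rho_k(x_{k-1}),\qquad Z''=\sum_k\tilde\rho_k(x_k).
\]
The terms of $Z''$ are martingale differences when the positions are revealed from first to last. So are the terms of $Z'$ when the positions are revealed from last to first. Conditionally on the positions already revealed, each term lies in an interval of length $2\eps$. By Hoeffding's lemma, $\Ex e^{\lambda Z'}$ and $\Ex e^{\lambda Z''}$ are at most $e^{\lambda^2K\eps^2/2}$ for all real $\lambda$. The Cauchy--Schwarz inequality then gives $\Ex e^{\lambda\Delta}\le e^{2\lambda^2K\eps^2}$.

Finally, set $\lambda=G/(\eps\sqrt{8K})$ for an independent standard Gaussian $G$, and average over $G$. The left side becomes $\Ex e^{\Delta^2/(16K\eps^2)}$, and the right side becomes $\Ex e^{G^2/4}=\sqrt2$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $K,\eps\ge1$ be integers and $\gamma=\gamma_\eps$. There is an index of $O\big(K\gamma((u/(\eps\gamma))^{1/K}+\log u)\big)$ words, with query time $O(K\log u)$, whose root-mean-square error is
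\[
O\Big(\eps\,\min\big\{K,\sqrt{K(1+D(\mu))}\big\}\Big)
\]
simultaneously for all query distributions $\mu$.
\end{theorem}
\begin{proof}
Let $\varphi(x)=\Delta(x)^2/(16K\eps^2)$. By Markov's inequality, the size exceeds four times its expectation with probability at most $1/4$. By Lemma~\ref{lem:martingale}, the average of $e^{\varphi(x)}$ over all $x$ exceeds $3$ with probability at most $\sqrt2/3$. Fix orders for which neither event occurs. Lemma~\ref{lem:size} gives the space, and each step of a query takes two binary searches.

For any $\mu$, Jensen's inequality gives
\[
\Ex_\mu\varphi-D(\mu)\ln2=\Ex_\mu\ln\frac{e^{\varphi(x)}}{(u+1)\mu(x)}\le\ln3 .
\]
So $\Ex_\mu\Delta^2\le16K\eps^2(D(\mu)+2)$. Moreover, $|\Delta|\le2K\eps$ always holds.
\end{proof}

The key sets of Section~\ref{sec:lower} show that the dependence on both $K$ and the entropy is the right one.

\begin{theorem}\label{thm:avglower}
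Consider the family and the value $S_0$ of Theorem~\ref{thm:lower}, and let $D\ge0$. For every index of at most $S_0/2$ bits, there are a key set in the family and a distribution $\mu$ with $D(\mu)\le D$ on which the mean absolute error is $\Omega\big(\eps\min\{K,\sqrt{K(1+D)}\}\big)$. This holds even if the index is built with knowledge of $\mu$.
\end{theorem}
\begin{proof}
For an integer $1\le b\le K$, let $s=\sqrt{Kb/8}$ and $W=\{\sigma:|\sum_j\sigma_j|\ge s\}$. We first bound $|W|$. Split the $K$ coordinates into $b$ groups, each of size at least $K/(2b)$. A sum $T$ of $q$ uniform signs has $\Ex T^2=q$ and $\Ex T^4\le3q^2$. By the Paley--Zygmund inequality and symmetry, $T\ge\sqrt q/2$ with probability at least $3/32>2^{-4}$. If this happens in all the groups, the total is at least $s$. Hence $|W|\ge2^{K-4b}$.

The distribution $\mu_h$ is uniform on $2\eps g\tau^K|W|$ positions. By~\eqref{eq:length}, these are at least a fraction $2^{-4b-4}$ of all the $u+1$ positions, so $D(\mu_h)\le4b+4$.

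Now let $h$ be uniformly random. Both $A_h$ and $\mu_h$ are determined by $h$, and hence so is the index $M$. The sign $\xi$ of $\sum_j\sigma_j$ is a uniform bit, and $\mathrm I(\xi;M,X)\le1/2$ by Lemma~\ref{lem:information}. Guess $\xi$ by comparing the estimate with $\lfloor X/2\rfloor$. By Fano's inequality, the guess is wrong with probability at least $1/10$. When it is wrong, the error is at least $\eps s$ by~\eqref{eq:rank}. So, for some $h$, the mean error under $\mu_h$ is at least $\eps s/10$.

If $D\ge8$, take $b=\min\{K,\lfloor D/4\rfloor-1\}$ and $\mu=\mu_h$. If $D<8$, take $b=1$ and let $\mu$ be uniform. The index built for $\mu$ is still a function of $h$, and $\mu\ge2^{-8}\mu_h$ pointwise, so the mean error under $\mu$ is $\Omega(\eps\sqrt K)$.
\end{proof}

In particular, for uniform queries over a dense universe and a large constant $C$, the optimal exponent for mean error $C\eps$ is $\Theta(1/C^2)$, against $1/(\lfloor C\rfloor+1)$ for the maximum error.

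\section{The Multicriteria GA-index}\label{sec:multi}

In the multicriteria setting of~\cite{PGM}, an application supplies a bound on one resource and an algorithm optimises the other. The user of a GA-index knows neither $\gamma_\eps$ nor an attractor, and cares about the whole curve of space against error. We first remove the need for an attractor, and then compare the resulting curve with the benchmark $\opt_E$.

\myparagraph{The construction}
The levels of Section~\ref{ssec:levels} need copies only for their own blocks, and different levels may use different positions. This reduces the construction to a sequence of small covering problems.

\begin{lemma}\label{lem:construction}
The indexes of Theorem~\ref{thm:upper} can be built in time polynomial in $n$, $K$ and $\log u$, given the PLA-model in case (b), with their space multiplied by $O(\log n)$.
\end{lemma}
\begin{proof}
Let $Z$ consist of $0$, $u+1$ and the $n$ positions at which $\rank$ increases, and let $I=[a,b]$ be a block. Whether $I+d$ is a window, and which pairs $(\rank(x),\rank(x+d))$ occur for $x\in I$, depend only on the comparisons between the elements of $Z-d$ and those of $Z\cup\{a,b+1\}$. The integers $d$ therefore fall into $O(n^2)$ ranges, and testing one $d$ per range finds all the $\eps$-copies of $I$. The positions contained in these copies form a set $P_I$, which is a union of $O(n^2)$ intervals.

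For a level with $q$ blocks, we need a set of positions that meets every $P_I$. Any $\eps$-attractor is such a set, and it is enough to consider the right ends of the intervals as candidates. The greedy algorithm for set cover~\cite{Chvatal} finds a solution of size at most $\gamma_\eps(1+\ln q)$, which we use in place of $\Gamma$. The next level then has at most $n^{O(1)}(1+\ln q)$ blocks, so $q$ stays below a fixed polynomial in $n$ at all levels. The only parameter that depends on $\gamma_\eps$ is $\tau\le n+1$. We try all its values and keep the smallest index, breaking the search at each level into the same binary searches as before.
\end{proof}

\myparagraph{The space-error curve}
With $\log n$ levels, we compete with $\opt_E$ at the price of a logarithmic factor in the error. Equivalently, to obtain error $E$ we pay for $\gamma_{E/\log n}$ instead of $\gamma_{2E}$. These two values can be far apart only where $\gamma_\eps$ falls steeply. Since it falls from at most $n+1$ to $1$ over about $\log n$ scales, this cannot happen often.

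\begin{theorem}\label{thm:multi}
Let $L=\lceil\log(n+1)\rceil$. There is a polynomial-time algorithm that, given the keys and an integer $E$, builds an index with error $E$ and size $s(E)$ words such that, on every key set:
\begin{enumerate}
\item[(i)] $s(2LE)=O(L^2\opt_E)$ for every integer $E\ge0$;
\item[(ii)] the geometric mean of $s(E)/\opt_E$ over $E=1,2,4,\dots,2^{L-1}$ is $O(L^3)$;
\item[(iii)] for every $\delta>0$, all but a fraction $\delta$ of these values of $E$ satisfy $s(E)=O\big(L^2(4L)^{1/\delta}\opt_E\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:construction} to Theorem~\ref{thm:upper}(a) with $K=L$ and $\eps=\eta=\lfloor E/L\rfloor$. The error is $L\eps\le E$. Since $N^{1/L}\le2$, we get $s(E)\le cL^2\gamma_{\lfloor E/L\rfloor}$ for an absolute constant $c$. Together with~\eqref{eq:basic}, this proves (i).

For every integer $i$, let $a_i=\log\gamma_{\lfloor2^i\rfloor}$. This sequence is nonincreasing, and it lies in $[0,L]$ because $\gamma_0\le n+1$. Let $t=\lceil\log L\rceil$. For $E=2^i$ we have $\lfloor E/L\rfloor\ge\lfloor2^{i-t}\rfloor$ and $\opt_E\ge\gamma_{2E}$, so
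\[
\log\frac{s(E)}{\opt_E}\le\log(cL^2)+(a_{i-t}-a_{i+1}).
\]
The terms $a_{i-t}-a_{i+1}$ are nonnegative, and their sum over $i=0,\dots,L-1$ telescopes to at most $(t+1)L$. Their average is thus at most $t+1\le\log(4L)$. This gives (ii), and Markov's inequality gives (iii).
\end{proof}

If the application supplies a space budget instead, we try all $E\le n$ and return the most accurate index that fits. By (i), a budget of order $L^2\opt_E$ words guarantees error at most $2LE$.

\section{Conclusions and future work}

We have proposed geometric attractors as a measure of compressibility for learned indexes, and we have determined the space that they guarantee at each error, both in the worst case and on average. The conjecture of Ferragina and Vinciguerra, read in terms of repetitiveness, receives a two-sided answer. Once the error may grow by a logarithmic factor, $\gamma_\eps$ captures the size of the best compressed approximation up to polylogarithmic factors. If the error may grow only by a constant factor, a polynomial gap is unavoidable for every data structure, and its exponent is known exactly.

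Three questions remain open. First, the bounds of Corollary~\ref{cor:staircase} differ by a factor $\log u$. Second, our construction is polynomial but far from linear, and we have not measured $\gamma_\eps$ on real data. Third, our lower bounds concern $\gamma_\eps$ and not $\opt_E$. They do not exclude a polynomial-time algorithm that attains error $O(E)$ in $\opt_E\operatorname{polylog}n$ words for every $E$. They do show that its analysis would have to use more than the existence of an approximate copy for each window.

\begin{thebibliography}{99}

\bibitem{BlockTrees}
D.~Belazzougui, M.~C\'aceres, T.~Gagie, P.~Gawrychowski, J.~K\"arkk\"ainen, G.~Navarro, A.~Ord\'o\~nez, S.~J. Puglisi, and Y.~Tabei.
Block trees. \emph{J. Comput. Syst. Sci.}, 117:1--22, 2021.

\bibitem{BenBasat}
R.~Ben Basat, S.~Jo, S.~R. Satti, and S.~Ugare.
Approximate query processing over static sets and sliding windows. arXiv:1809.05419, 2018.

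\bibitem{Broder}
A.~Z. Broder.
On the resemblance and containment of documents. In \emph{Proc. Compression and Complexity of Sequences}, 1997.

\bibitem{Chvatal}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4(3):233--235, 1979.

\bibitem{Croquevielle}
L.~A. Croquevielle, R.~Sokolovskii, and T.~Heinis.
Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629, 2026.

\bibitem{Lari}
P.~Ferragina and F.~Lari.
Compressibility measures and succinct data structures for piecewise linear approximations. arXiv:2509.07827, 2025.

\bibitem{FLV}
P.~Ferragina, F.~Lillo, and G.~Vinciguerra.
Why are learned indexes so effective? In \emph{Proc. ICML}, 2020.

\bibitem{FMV}
P.~Ferragina, G.~Manzini, and G.~Vinciguerra.
Repetition- and linearity-aware rank/select dictionaries. In \emph{Proc. ISAAC}, 2021.

\bibitem{PGM}
P.~Ferragina and G.~Vinciguerra.
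The PGM-index: a multicriteria, compressed and learned approach to data indexing. arXiv:1910.06169, 2019.

\bibitem{KP}
D.~Kempa and N.~Prezza.
At the roots of dictionary compression: string attractors. In \emph{Proc. STOC}, 2018.

\bibitem{KNP}
T.~Kociumaka, G.~Navarro, and N.~Prezza.
Towards a definitive compressibility measure for repetitive sequences. arXiv:1910.02151, 2019.

\bibitem{Kraska}
T.~Kraska, A.~Beutel, E.~H. Chi, J.~Dean, and N.~Polyzotis.
The case for learned index structures. In \emph{Proc. SIGMOD}, 2018.

\bibitem{LS}
T.~{\L}uczak and W.~Szpankowski.
A suboptimal lossy data compression based on approximate pattern matching. \emph{IEEE Trans. Inf. Theory}, 43(5):1439--1451, 1997.

\bibitem{LZ}
T.~J. Lyons and W.~Zheng.
A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{NPSS}
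A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield.
Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134(1):165--197, 2006.

\bibitem{ORourke}
J.~O'Rourke.
An on-line algorithm for fitting straight lines between data ranges. \emph{Commun. ACM}, 24(9):574--578, 1981.

\bibitem{Prezza}
N.~Prezza.
Optimal rank and select queries on dictionary-compressed text. In \emph{Proc. CPM}, 2019. arXiv:1811.01209.

\bibitem{Zeighami}
S.~Zeighami and C.~Shahabi.
Towards establishing guaranteed error for learned database operations. In \emph{Proc. ICLR}, 2024.

\end{thebibliography}

\end{document}
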